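# The Price of Robustness: Goemans–Williamson Is Optimal among Stable MaxCut Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on algorithm validation suggest that MaxCut algorithms with better approximation ratios are more fragile under input noise. We prove such a trade-off and locate it exactly. Call an algorithm *stable* at noise level $\delta$ if moving a $\delta$ fraction of the edge weight changes a vanishing fraction of its output. With no restriction on running time, the best ratio of a stable algorithm is $1/2$ for $\delta=\Omega(1/\log n)$ and $1$ for $\delta=o(1/n)$. Throughout the range $n^{-o(1)}\le\delta\le o(1/\log n)$, it is exactly the Goemans–Williamson constant $0.878\ldots$ In this range, the best stable ratio of every constraint satisfaction problem equals the integrality ratio of its basic semidefinite program (SDP), and an entropy-regularized SDP approaches it in polynomial time. No complexity assumption is used.

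## 1 Introduction

> *Our truth is the intersection of independent lies.* – Richard Levins

### 1.1 Does a Better Approximation Ratio Cost Robustness?

Algorithm validation runs an algorithm on two noisy copies of a master instance and asks how well the two output distributions, or *posteriors*, agree (Buhmann, 2010). Bian (2019, Chapters 8–9) applied this test to MaxCut. At high noise, the algorithm of Goemans and Williamson (1995) did worse than greedy heuristics with weaker guarantees. The thesis suggests that a conflict between approximation and generalization might be provable for approximation algorithms in general.

We prove such a conflict for all algorithms, including inefficient ones. The constant $\alpha_{\rm GW}=0.878\ldots$, known as a limit of efficient computation, is also a limit imposed by robustness alone.

### 1.2 What Is a Stable Algorithm?

Fix a finite family $\Lambda$ of nonzero payoffs $\psi:[q]^w\to[0,1]$, with $w\ge2$. An *instance* $W$ on $n$ variables is a probability distribution over constraints, each applying some $\psi\in\Lambda$ to $w$ distinct variables. Write $\mathrm{val}_W(y)$ for the expected payoff of $y\in[q]^n$ and $\mathrm{OPT}(W)$ for its maximum. Weighted MaxCut is the case $q=w=2$, $\psi=\mathbf 1[y_1\ne y_2]$.

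An *algorithm* is any map from instances $W$ to posteriors $\mathbb P(\cdot|W)$ on $[q]^n$. It has ratio $\alpha$ if its expected value is always at least $\alpha\,\mathrm{OPT}(W)$. Let $d_H$ be the normalized Hamming distance, and let EMD be the least expected $d_H$ over all couplings of two distributions. The *disagreement* of the algorithm is

$$\mathrm{Dis}_n(\delta)=\sup_{\mathrm{TV}(W,W')\le\delta}\mathrm{EMD}\big(\mathbb P(\cdot|W),\mathbb P(\cdot|W')\big).$$

The algorithm is *stable at noise level* $(\delta_n)$ if $\mathrm{Dis}_n(\delta_n)\to0$.

This is a lenient form of posterior agreement. The score used by Bian (2019) counts exact coincidences of independent outputs. Here the runs may share randomness, and nearby outputs receive credit. Identifying a cut with its complement changes nothing, since an algorithm can apply a random global flip.

### 1.3 Contributions and Structure

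**Theorem 1 (MaxCut).** *The supremum of the ratios of MaxCut algorithms that are stable at noise level $(\delta_n)$ is*

$$\begin{cases}1/2&\text{if }\delta_n=\Omega(1/\log n),\\ \alpha_{\rm GW}&\text{if }\delta_n=o(1/\log n)\text{ and }\delta_n\ge n^{-o(1)},\\ 1&\text{if }\delta_n=o(1/n).\end{cases}$$

The middle case is the main result, and it holds for every $\Lambda$. Let $\alpha_\Lambda$ be the integrality ratio of the basic SDP, defined in Section 2.1.

**Theorem 2 (Every constraint satisfaction problem).** *Fix $\Lambda$ and $\varepsilon_0>0$.*

*(a) There are $c,\gamma>0$ such that every algorithm with ratio $\alpha_\Lambda+\varepsilon_0$ has $\mathrm{Dis}_n(n^{-c})\ge\gamma$ for infinitely many $n$.*

*(b) Some polynomial-time algorithm has ratio $\alpha_\Lambda-\varepsilon_0$ and $\mathrm{Dis}_n(\delta)=O(\sqrt{\delta\log n}+1/n)$.*

Thus, just above the SDP ratio, a polynomially small perturbation must move a constant fraction of the solution.

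Section 2 gives background. Section 3 proves the lower bounds and Section 4 presents the algorithms. Section 5 discusses open problems, and Section 6 contains the deferred proofs.

## 2 Background

### 2.1 Notation

The *basic SDP* has a unit vector $u_0$, vectors $u_{i,a}$ for $i\in[n]$ and $a\in[q]$, and a distribution of local assignments for each constraint. For variables $i,j$ of a constraint, possibly equal, it requires

$$\langle u_{i,a},u_{j,a'}\rangle=\Pr[y_i=a,\ y_j=a'],\qquad \langle u_0,u_{i,a}\rangle=\Pr[y_i=a].$$

Its value $\mathrm{SDP}(W)$ is the largest expected local payoff, and $\alpha_\Lambda=\inf_W \mathrm{OPT}(W)/\mathrm{SDP}(W)$. For MaxCut, $\alpha_\Lambda=\alpha_{\rm GW}$ (Goemans and Williamson, 1995; Feige and Schechtman, 2002). A random assignment shows that OPT is bounded below by a positive constant, so small additive errors are also small relative errors.

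For $a,b\in\mathbb F_2^m$ put $\mathrm{cor}(a,b)=1-2d_H(a,b)$, and let $b^j$ be $b$ with bit $j$ flipped. Random choices are uniform unless specified. Norms of functions refer to the uniform probability measure.

### 2.2 Related Work

**Sensitivity.** Varma and Yoshida (2021) used EMD to measure the effect of deleting an edge. Fleming and Yoshida (2024) adapted the PCP theorem to show that MaxCut ratios close enough to $1$ require polynomial sensitivity. We borrow their use of random thresholds in decoding. Fleming, Hopkins and Yoshida (2026) treat low-soundness Label Cover and covering problems. Their Section 1.3 also reports sensitivity upper bounds for MaxCut at ratios near $\alpha_{\rm GW}$. Yoshida and Zhang (2026) derive lower bounds from locally testable codes, and Lemma 5 uses such codes in the same spirit. Wang and Yoshida (2026) prove stability dichotomies for Boolean constraints. On random instances, stable algorithms are studied through the overlap gap property (Gamarnik, 2021). To our knowledge, no earlier lower bound on stability reaches $\alpha_{\rm GW}$.

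**Computational hardness.** The same thresholds are NP-hard to beat, by Khot, Kindler, Mossel and O'Donnell (2007), Raghavendra (2008), and the recent proof of the Unique Games Conjecture (OpenAI, 2026). Our instances use the noise gadget and shared table keys of that proof. We also use its low-rank Fourier, erasure and sparse-projection arguments, which build on Khot, Minzer and Safra (2017, 2023).

NP-hardness does not imply Theorem 2(a), because our algorithms may search exhaustively. All our instances have good solutions, and the obstruction is that these cannot be chosen consistently. Showing this requires a decoder that is Lipschitz through the whole reduction, including parallel repetition. Lemma 6 provides that step. It combines the collision ratios of Dinur and Steurer (2014) with the fortification idea of Moshkovitz (2014).

### 2.3 Existing Tools

**Fact A** (Dinur et al., 2022; Panteleev and Kalachev, 2022). There is an infinite family of binary linear codes of constant rate and relative distance, defined by linearly many parity checks of bounded weight, such that every word violates a number of checks at least a constant times its distance from the code.

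**Fact B** (Dictatorship tests; Raghavendra, 2008). For every instance $W_0$ and $\varepsilon>0$ there are $\tau\in(0,1)$ and $L_0\ge1$ with the following property. For every finite set $K$ there is a distribution of *tests* $(\psi,h_1,\dots,h_w)$, with $\psi\in\Lambda$ and $h_j\in[q]^K$. There are also positive semidefinite quadratic forms $I_i$, $i\in K$, on functions $f$ from $[q]^K$ to distributions on $[q]$. These forms are permuted along with the coordinates of $K$, and:

- $\sum_i I_i(f)\le L_0$;
- $\mathbb E\,\psi(h_1(i),\dots,h_w(i))\ge\mathrm{SDP}(W_0)-\varepsilon$ for every $i$;
- if all $I_i(f)\le\tau$, then $\mathbb E\,\psi(f(h_1),\dots,f(h_w))\le\mathrm{OPT}(W_0)+\varepsilon$, with $\psi$ extended multilinearly.

Here $I_i$ is the noisy influence of coordinate $i$, summed over the product measures attached to the variables of $W_0$.

**Fact C** (Ellis, Kindler and Lifshitz, 2023, Theorem 1.5 of the arXiv version). For binary vector spaces $Y,K$, the characters of $\mathrm{Hom}(Y,K)$ are $\chi_S(M)=(-1)^{\mathrm{tr}(SM)}$ with $S\in\mathrm{Hom}(K,Y)$. Let $f^{\le r}$ be the part of $f$ with $\operatorname{rank}S\le r$. An *$r$-restriction* is a coset of $\mathrm{Hom}(Y/Z,K')$ with $\dim Z+\operatorname{codim}K'\le r$. If $f^2$ has mean at most $\varrho$ on every $r$-restriction, then $\|f^{\le r}\|_4^4\le2^{C_0r^2}\varrho\|f^{\le r}\|_2^2$ for an absolute constant $C_0$.

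When $f$ is an indicator, Hölder's inequality turns this into

$$\|f^{\le r}\|_2^2\le(2^{C_0r^2}\varrho)^{1/4}\,\mathbb Ef.\tag{1}$$

**Fact D** (Raghavendra and Steurer, 2009). If vectors and local distributions satisfy the equations of the basic SDP up to additive error $\eta$ and have objective $v$, then $\mathrm{SDP}(W)\ge v-o_\eta(1)$. The error depends only on $\eta,q,w$.

## 3 Hardness and Inapproximability Results

Both lower bounds use instances $W_b$ that change slowly with a message $b\in\mathbb F_2^m$. Every good solution is decoded into a weighted list of messages correlated with $b$. The next lemma shows that such lists must change quickly.

### 3.1 Correlated Lists Cannot Be Stable

**Lemma 3.** *Let $p_b$, $b\in\mathbb F_2^m$, be nonnegative measures on $\mathbb F_2^m$ of mass at most $1$. Then*

$$\mathbb E_{b,j}\|p_b-p_{b^j}\|_1\ge2\,\mathbb E_b\sum_a p_b(a)\,\mathrm{cor}(a,b)^2-\frac2m.$$

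*Proof.* Put $\Delta=\mathrm{cor}(a,b)^2-\mathrm{cor}(a,b^j)^2$. Then $|\Delta|\le4/m$ and $\mathbb E_j\Delta=4\,\mathrm{cor}(a,b)^2/m-4/m^2$. Exchanging $b$ and $b^j$ negates $\Delta$, so

$$\frac4m\,\mathbb E\|p_b-p_{b^j}\|_1\ge\mathbb E\sum_a(p_b(a)-p_{b^j}(a))\Delta=2\,\mathbb E\sum_ap_b(a)\Delta.\qquad\blacksquare$$

### 3.2 High Noise: The Ratio 1/2

**Proposition 4.** *No MaxCut algorithm with ratio $1/2+\varepsilon$ is stable at a noise level $\Omega(1/\log n)$.*

*Proof.* Take the vertex set $\mathbb F_2^m\times\{\pm1\}$. An edge of $W_b$ joins a random $(x,\sigma)$ to $(x+e_i+e_j,\,-\sigma(-1)^{b_i+b_j})$, for independent $i,j\in[m]$. The assignment $\sigma(-1)^{b\cdot x}$ cuts every edge, and flipping a bit of $b$ moves weight at most $2/m$.

Write a $\pm1$ assignment as $y(x,\sigma)=g(x)+\sigma f(x)$. Since $\mathbb E\,g(x)g(x+e_i+e_j)\ge0$,

$$\mathrm{val}_{W_b}(y)\le\tfrac12+\tfrac12\sum_a\hat f(a)^2\,\mathrm{cor}(a,b)^2.$$

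For two assignments, Cauchy–Schwarz gives $\sum_a|\hat f(a)^2-\hat f'(a)^2|\le4\sqrt{d_H(y,y')}$. Lemma 3, with $p_b(a)$ the posterior mean of $\hat f(a)^2$, yields $\sqrt{\mathrm{Dis}_n(2/m)}\ge\varepsilon-1/(2m)$ for $n=2^{m+1}$. Finally, linear interpolation between instances gives $\mathrm{Dis}_n(j\delta)\le j\,\mathrm{Dis}_n(\delta)$ for positive integers $j$. ∎

### 3.3 Three Building Blocks

The following lemmas are proved in Section 6. Their constants do not depend on $m$.

**Lemma 5 (Parity system).** *There is $\eta\in(0,1)$ such that, for infinitely many $m$, there are a list $E$ of $O(m)$ parity equations in variables $z\in\mathbb F_2^N$ and a map $\mathrm{Dec}:\mathbb F_2^N\to\mathbb F_2^m$ as follows. Each equation has three positions, and a variable may fill several. Each bit $b_j$ is the right-hand side of exactly one equation, and all other right-hand sides are $0$. Let $\pi$ be the law of the variable in a random position of a random equation.*

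1. *The system is satisfiable for every $b$.*
2. *If $z$ violates at most an $\eta$ fraction of the equations for $b$, then $\mathrm{cor}(\mathrm{Dec}\,z,b)\ge1/2$. Moreover, $\mathrm{Dec}\,z'=\mathrm{Dec}\,z$ whenever $\pi\{v:z_v\ne z'_v\}\le\eta$.*

Split $D=ts$ indices into $t$ groups of size $s$. A *strategy* is a map $F:E^D\to(\mathbb F_2^3)^D$. It is *$b$-valid* if each triple always satisfies its equation for $b$. No consistency between occurrences of a variable is required.

Draw $e\in E^D$. In each group $i$, independently choose an index $j_i$ and a position $\iota_i\in[3]$. Let $v_i$ be the variable there and $o_i$ the bit that $F(e)$ gives that position. Define

$$\mu_F(o|v)=\Pr[o_1,\dots,o_t\mid v_1,\dots,v_t],\qquad \mathrm{col}(F)=\mathbb E_v\sum_o\mu_F(o|v)^2.$$

**Lemma 6 (Lipschitz repetition).** *For every $\gamma_0\in(0,1)$ there are $t,s$, a constant $\beta>0$, and a map $F\mapsto p_F$ into measures on $\mathbb F_2^m$ of mass at most $1$, such that:*

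1. *If $F$ is $b$-valid and $F'$ is $b'$-valid, then $\|p_F-p_{F'}\|_1\le8\Pr_e[F(e)\ne F'(e)]$.*
2. *If $F$ is $b$-valid and $\mathrm{col}(F)\ge\gamma_0$, then $p_F\{a:\mathrm{cor}(a,b)\ge1/2\}\ge\beta$.*

A *table* is an affine map $P:X\to V$ between binary vector spaces. Elements of $V$ are identified with constant tables. Given a law $\nu$ on $V$ and an integer $R$, let $\mathcal N=\sum_{i=1}^R\xi_il_i$, with independent $\xi_i\sim\nu$ and random affine functionals $l_i:X\to\mathbb F_2$. Put $Tf(P)=\mathbb Ef(P+\mathcal N)$.

**Lemma 7 (Table test).** *For all $\varepsilon,\zeta\in(0,1)$ and $L\ge1$ there are spaces $0\ne K\subseteq V$, a map $C:V\to K$, and $\nu,R$ and $\theta\in(0,1)$, such that the following hold for every $X$.*

1. *$C(v+\kappa)=C(v)+\kappa$ for $\kappa\in K$, and $\Pr_{P,\mathcal N}[C(P(x)+\mathcal N(x))\ne C(P(x))]\le\varepsilon$ for each $x\in X$.*
2. *If a set $A$ of tables has at most $L$ elements in each coset $P+K$, and $\|T1_A\|_2^2\ge\zeta/|K|$, then*
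$$\mathbb E_{\kappa\in K\setminus0}\,\mathbb E_P\max_{x\in X}\big|\mathbb E_l\,1_A(P+\kappa l)(-1)^{l(x)}\big|\ge\theta.$$

### 3.4 The Hard Instances

**Parameters.** Choose $W_0$ and then $\varepsilon\in(0,1)$ such that

$$(\alpha_\Lambda+\varepsilon_0)\big(\mathrm{SDP}(W_0)-(w+2)\varepsilon\big)\ge\mathrm{OPT}(W_0)+4\varepsilon.\tag{2}$$

Fix the other constants in this order:

- Fact B gives $\tau,L_0$. Put $L=4L_0/\tau$ and $\zeta=\varepsilon\tau^2/(8L_0^2)$.
- Lemma 7 gives $K,V,C,\nu,R,\theta$. Put $\theta_1=\theta\zeta/L$ and $\gamma_0=\theta_1^2/8$.
- Lemma 6 gives $t,s,\beta$. Put $D=ts$, $u=\lceil4|V|^{2D}/\theta_1^2\rceil$ and $k=uD$.

Finally, take the system of Lemma 5 for a large $m\ge w^2/\varepsilon$.

**Keys.** Let $X=\mathbb F_2^{2k}$. Given $U=(e_1,\dots,e_k)\in E^k$ and $b$, view $x\in X$ as $k$ satisfying triples, by setting $x_{j,3}=x_{j,1}+x_{j,2}+\mathrm{rhs}_b(e_j)$.

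Fix representatives $\mathcal R$ of $V^3$ modulo its diagonal that include all triples with at most one nonzero entry. This is possible because those triples lie in distinct cosets. Each table has a unique expression

$$P(x)=c_0+\sum_{j\in[k]}\sum_{\iota\in[3]}c_{j,\iota}\,x_{j,\iota},\qquad c_0\in V,\quad c_j\in\mathcal R.$$

Its *key* $\mathrm{key}_{U,b}(P)$ is the affine map $\mathbb F_2^N\to V$ obtained by replacing each $x_{j,\iota}$ with the variable in that position. Note that $\mathrm{key}(P+\kappa)=\mathrm{key}(P)+\kappa$. The key is determined by $(U,c_0,\dots,c_k)$ without reference to $b$.

**Variables.** The variables of $W_b$ are all tuples $(U,c_0,\dots,c_k,h,\mathrm{tag})$ with $h\in[q]^K$ and $\mathrm{tag}\in[m]$. This set does not depend on $b$, and its size is $n=O(m^{k+1})$. The *class* of a variable is the pair (key, $h$). Write $h^\kappa=h(\cdot+\kappa)$.

**Constraints.** A constraint of $W_b$ is drawn as follows.

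1. Draw $U$, a table $P$, and a test $(\psi,h_1,\dots,h_w)$ from Fact B.
2. Independently for each $i\in[w]$, draw $\mathcal N_i$, $\kappa_i\in K$, and a variable of class $\big(\mathrm{key}_{U,b}(P+\mathcal N_i)+\kappa_i,\ h_i^{\kappa_i}\big)$.
3. Apply $\psi$ to these variables, conditioned on their tags being distinct.

The conditioning changes any value by at most $w^2/m\le\varepsilon$.

### 3.5 Proof of Theorem 2(a)

**Step 1: The instances are close and have good solutions.** The tuple $U$ contains the equation of $b_j$ with probability at most $k/m$. Hence $\mathrm{TV}(W_b,W_{b^j})\le k/m$.

Let $z$ satisfy the system for $b$, and give every variable of class $(\phi,h)$ the value $h(C(\phi(z)))$. If $x$ lists the values of $z$ on $U$, the $i$-th queried value is $h_i(C(P(x)+\mathcal N_i(x)))$. Except with probability $w\varepsilon$, all $w$ queries read the same coordinate $C(P(x))$, which is independent of the test. Thus

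$$\mathrm{OPT}(W_b)\ge\mathrm{SDP}(W_0)-(w+2)\varepsilon.$$

Call $y$ *good for $b$* if $\mathrm{val}_{W_b}(y)\ge\mathrm{OPT}(W_0)+3\varepsilon$. By (2), the algorithm returns a good assignment with probability at least $\varepsilon$.

**Step 2: From assignments to sets of tables.** Fix any $y$. For a key $\phi$, let $f_\phi(h)$ be the law of $y$ at a random variable of class $(\phi+\kappa,h^\kappa)$, with $\kappa$ random. Then $f_{\phi+\kappa}(h^\kappa)=f_\phi(h)$, so $I_i(f_\phi)=I_0(f_{\phi+i})$. Draw a threshold $\sigma\in[\tau/4,\tau/2]$ and put

$$A_U=\{P:I_0(f_{\mathrm{key}_{U,b}(P)})\ge\sigma\}.$$

Each coset $P+K$ contains at most $L$ elements of $A_U$.

Suppose that $y$ is good for $b$. Before conditioning on tags, its value is the mean over $(U,P)$ of the test value of $\mathbb E_{\mathcal N}f_{\mathrm{key}(P+\mathcal N)}$. By Fact B, for at least an $\varepsilon$ fraction of $(U,P)$ this function has $I_i>\tau$ for some $i$. Since $I_i$ is convex and at most $L_0$, this forces $T1_{A_U}(P+i)\ge\tau/(2L_0)$. Hence $\mathbb E_U\|T1_{A_U}\|_2^2\ge2\zeta/|K|$.

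As $\|T1_{A_U}\|_2^2\le L/|K|$ always, Lemma 7 applies to at least a $\zeta/L$ fraction of the $U$. So, for every $\sigma$,

$$\mathbb E_{U,\kappa,P}\max_x\big|\mathbb E_l\,1_{A_U}(P+\kappa l)(-1)^{l(x)}\big|\ge\theta_1.\tag{3}$$

**Step 3: From sets of tables to strategies.** For each nonzero $\kappa\in K$, fix a complement of its span in $V$. A random table is $Q+\kappa l$, where $Q$ takes values in the complement and $Q,l$ are independent and uniform.

Let $x^*=x^*(A_U,\kappa,Q)$ maximize $|\mathbb E_l\,1_{A_U}(Q+\kappa l)(-1)^{l(x)}|$, with a fixed rule for ties. Let $\mathrm{sgn}$ be the sign of that expectation. Then (3) reads

$$\mathbb E\big[\mathrm{sgn}\cdot1_{A_U}(Q+\kappa l)(-1)^{l(x^*)}\big]\ge\theta_1.\tag{4}$$

We now change the law of $(Q,l)$. Split $[k]$ into $u$ blocks of size $D$ and choose a random block $J$. Inside $J$, choose $(j_i,\iota_i)_{i\le t}$ as in Section 3.3. Draw $Q$ and $l_0$ uniformly among the maps that ignore the coordinates of $J$, and set

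$$l=l_0+\sum_{i\le t}\lambda_i\,x_{j_i,\iota_i},\qquad\lambda\in\mathbb F_2^t\text{ uniform}.$$

Given $U$ and $\kappa$, the constant term of $Q+\kappa l$ is still uniform and independent of the slopes, and only the slopes in $J$ have a new law. Under the uniform law, the density of the new table is therefore an average of $u$ independent variables, each with mean $1$ and bounded by $|V|^{2D}$. Its $L^1$ distance from $1$ is at most $|V|^D/\sqrt u\le\theta_1/2$. So (4) holds under the new law with $\theta_1/2$ in place of $\theta_1$.

Call $\omega=(\kappa,J,(e_j)_{j\notin J},Q)$ the *context*. Its law depends on neither $b$ nor $y$. Let $F_\omega((e_j)_{j\in J})$ be the triples of $x^*$ in block $J$. This is a $b$-valid strategy, defined for every $y$.

By the choice of $\mathcal R$,

$$\mathrm{key}(Q+\kappa l)=\mathrm{key}(Q+\kappa l_0)+\kappa\sum_i\lambda_iz_{v_i}.$$

The right side depends on the equations and positions in $J$ only through $v=(v_1,\dots,v_t)$. Thus $1_{A_U}(Q+\kappa l)=G_{\omega,v}(l_0,\lambda)$ for a Boolean function $G_{\omega,v}$.

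Average (4) over $(l_0,\lambda)$ first. This produces the Fourier coefficient $\hat G_{\omega,v}(x^*_{\rm out},o)$, where $x^*_{\rm out}$ is the part of $x^*$ outside $J$ and $o_i=x^*_{j_i,\iota_i}$. Distinct pairs $(x_{\rm out},o)$ index distinct characters. By Cauchy–Schwarz and Parseval,

$$\frac{\theta_1}2\le\mathbb E_{\omega,v}\sum_o\mu_{F_\omega}(o|v)\max_{x_{\rm out}}|\hat G_{\omega,v}(x_{\rm out},o)|\le\big(\mathbb E_\omega\,\mathrm{col}(F_\omega)\big)^{1/2}.$$

Hence $\mathrm{col}(F_\omega)\ge\gamma_0$ with probability at least $\gamma_0$. Define $p_{b,y}=\mathbb E_{\sigma,\omega}\,p_{F_\omega}$. Lemma 6 gives

$$\sum_ap_{b,y}(a)\,\mathrm{cor}(a,b)^2\ge\gamma_0\beta/4\quad\text{whenever $y$ is good for $b$.}\tag{5}$$

**Step 4: The decoder is Lipschitz.** Compare $(b,y)$ with $(b^j,y')$, using the same $\sigma$ and $\omega$. For random $U,P,h$, the variable sampled in the definition of $f_{\mathrm{key}(P)}(h)$ is uniform among all variables. Therefore

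$$\mathbb E\,\mathrm{TV}\big(f_{\mathrm{key}(P)}(h),f'_{\mathrm{key}(P)}(h)\big)\le d_H(y,y').$$

The form $I_0$ is Lipschitz, being a quadratic form on a fixed compact set. So $\sigma$ separates the two values of $I_0$ with probability $O(d_H(y,y'))$. Take a union bound over the $|V|^{2k+1}$ tables. Except with probability $O(d_H(y,y'))+k/m$ over $(U,\sigma)$, both $A_U$ and the right-hand sides on $U$ are unchanged. In that case the two strategies give the same answer. By Lemma 6,

$$\|p_{b,y}-p_{b^j,y'}\|_1\le C_1d_H(y,y')+8k/m,\tag{6}$$

with $C_1$ independent of $m$.

**Step 5: Conclusion.** Let $p_b$ be the mean of $p_{b,y}$ over $y\sim\mathbb P(\cdot|W_b)$. Apply (6) under an optimal coupling, and combine it with Step 1, (5) and Lemma 3:

$$C_1\,\mathbb E_{b,j}\,\mathrm{EMD}\big(\mathbb P(\cdot|W_b),\mathbb P(\cdot|W_{b^j})\big)\ge\frac{\varepsilon\gamma_0\beta}2-\frac{8k+2}m.$$

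For large $m$ we have $k/m\le n^{-1/(k+2)}$. The theorem follows with $c=1/(k+2)$ and $\gamma=\varepsilon\gamma_0\beta/(4C_1)$. ∎

**Remark.** The bound holds on average in a two-instance scenario that does not depend on the algorithm. Take the master instance $W_b$ for a random $b$. Let the noise flip one random bit of $b$ with probability $1/2$. The posteriors of two independent noisy copies then have expected EMD at least $\gamma/2$.

## 4 Entropy-SDP: An Optimal Stable Algorithm

### 4.1 The Algorithm and Its Guarantee

Let $\mathcal K_n$ be the set of basic SDP solutions with a local distribution on *every* set of $w$ variables. It is convex, does not depend on the instance, and contains all integral solutions. For $M\in\mathcal K_n$, let $\rho_M$ be the Gram matrix of the $u_{i,a}$ divided by $n$. It has trace $1$, so its entropy $S(\rho_M)=-\mathrm{tr}\,\rho_M\log\rho_M$ lies in $[0,\log qn]$.

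> **Algorithm 1: Entropy-SDP$(W,\varepsilon)$**
> 1. Put $\lambda=\varepsilon/\log(qn)$ and maximize $\mathrm{val}_W(M)+\lambda S(\rho_M)$ over $\mathcal K_n$.
> 2. Take the columns of $(n\rho_M)^{1/2}$ as the vectors $u_{i,a}$, and put $u_0=\sum_au_{1,a}$.
> 3. Round these vectors by Lemma 9.

**Lemma 8.** *If $\mathrm{TV}(W,W')\le\delta$, the vectors computed for $W$ and $W'$ satisfy $\frac1n\sum_{i,a}\|u_{i,a}-u'_{i,a}\|^2\le2\delta/\lambda$.*

*Proof.* Compare each maximizer with the midpoint of the two, and add the inequalities. The linear objectives differ by at most $\delta$ everywhere. With $\bar\rho=(\rho+\rho')/2$, this gives

$$\delta\ge\lambda\big(2S(\bar\rho)-S(\rho)-S(\rho')\big)=\lambda\big(D(\rho\|\bar\rho)+D(\rho'\|\bar\rho)\big),$$

where $D(\rho\|\bar\rho)=\mathrm{tr}\,\rho(\log\rho-\log\bar\rho)$. Expand in the two eigenbases and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. This shows $D(\rho\|\bar\rho)\ge\|\sqrt\rho-\sqrt{\bar\rho}\|_F^2$, and likewise for $\rho'$. Hence $\delta\ge\frac\lambda2\|\sqrt\rho-\sqrt{\rho'}\|_F^2$. ∎

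**Lemma 9 (Stable rounding).** *For every $\varepsilon>0$ there is a randomized polynomial-time rounding, which does not read the instance, that turns any SDP solution of objective $v$ into an assignment of expected value at least $\alpha_\Lambda v-\varepsilon$. With shared randomness, $\Pr[y_i\ne y'_i]\le C_\varepsilon\sum_a\|u_{i,a}-u'_{i,a}\|$.*

For MaxCut, hyperplane rounding of the unit vectors $u_{i,1}-u_{i,2}$ has these properties with $C_\varepsilon=1/2$. The general case is proved in Section 6.4.

*Proof of Theorem 2(b).* The regularizer costs at most $\varepsilon$, so the expected value is at least $\alpha_\Lambda\mathrm{OPT}-2\varepsilon$. Lemmas 8 and 9 and Cauchy–Schwarz give $\mathrm{Dis}_n(\delta)=O(\sqrt{\delta\log n})$. Step 1 is a concave program of polynomial size. Solving it to additive error $n^{-3}$ replaces $\delta$ by $\delta+2n^{-3}$ in Lemma 8. ∎

### 4.2 Proof of Theorem 1

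A random cut has ratio $1/2$ and no disagreement, so Proposition 4 settles the first case. Theorem 2 settles the second.

For the third, use the exponential mechanism of McSherry and Talwar (2007): $\mathbb P(y|W)\propto\exp(B\,\mathrm{val}_W(y))$ with $B=n\log2/\varepsilon$. Its expected value is at least $\mathrm{OPT}-\varepsilon$. Noise $\delta$ changes each probability by a factor of at most $e^{2B\delta}$, which tends to $1$ when $\delta=o(1/n)$. ∎

## 5 Discussions and Future Work

Over a wide range of noise levels, unlimited computation gives a stable algorithm no advantage over semidefinite programming. The regularizer in Algorithm 1 plays the role that early stopping plays in the validation experiments. Two questions remain.

**Polynomially small noise.** Theorem 2 shows that the best stable ratio at noise $n^{-c}$ tends to $\alpha_\Lambda$ as $c\to0$. We do not know its value for fixed $c\in(0,1]$.

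**Independent noise.** Algorithm 1 tolerates arbitrary perturbations, while our lower bounds use correlated ones. We have not determined the thresholds for independent noise on edges, or for the information content score of Bian (2019).

## 6 Additional Proofs

### 6.1 Proof of Lemma 5

Take a code from Fact A of dimension $m$, ordered so that its first $m$ coordinates are an information set. Add the equations $z_j+z_j+z_j=b_j$ for $j\le m$. For each check $z_{i_1}+\dots+z_{i_h}=0$, introduce new variables $s_0,\dots,s_h$ and the equations

$$s_0+s_0+s_0=0,\qquad s_{j-1}+s_j+z_{i_j}=0\quad(j\le h),\qquad s_h+s_h+s_h=0.$$

Then $|E|=O(m)$, and the codeword of $b$ extends to a solution. Let $\mathrm{Dec}\,z$ be the first $m$ bits of a codeword nearest to the code part of $z$.

Suppose that $z$ violates at most an $\eta$ fraction of $E$. It then violates $O(\eta m)$ checks, so its code part is within distance $O(\eta m)$ of a codeword. That codeword agrees with $b$ on all but $O(\eta m)$ information bits. Every code coordinate occurs in a check, since the code has distance above $1$, and so it has $\pi$-mass $\Omega(1/m)$. Thus $z'$ differs from $z$ on $O(\eta m)$ code coordinates. For small $\eta$, both claims follow from the linear distance of the code. ∎

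### 6.2 Proof of Lemma 6

Choose $t$ with $1-\gamma_0^{1/t}\le(\eta/6)^2$, and then $s$ with $2^t/\sqrt s\le\eta/12$.

For $0\le i\le t$, a *history* is $H=(v_{\le i},o_{\le i})$. Write $\Sigma_i$ for the operation $\mathbb E_{v_{\le i}}\sum_{o_{\le i}}$. Put $\mu_H=\Pr[o_{\le i}|v_{\le i}]$, so that $\Sigma_i\mu_H=1$. For $i<t$ put

$$\mu_{H,o}(v)=\Pr[o_{\le i},\,o_{i+1}=o\mid v_{\le i},\,v_{i+1}=v].$$

Below, $\mathbb E_v$ refers to $v\sim\pi$.

**The history says little about the next equation.** Let

$$\varphi_H(e)=\Pr[o_{\le i}\mid v_{\le i},\,e_{j_{i+1}}=e]-\mu_H.$$

Given $v_{\le i}$, the $s$ equations of group $i+1$ are independent. Condition the indicator of $o_{\le i}$ on each of them in turn, and subtract $\mu_H$. The resulting random variables are orthogonal, and their squared norms sum to at most $\mu_H$. As a function on $E$, $\varphi_H$ is their average. Jensen's inequality gives

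$$\mathbb E\varphi_H=0,\qquad \mathbb E\varphi_H^2\le\mu_H/s,\qquad \mu_{H,0}(v)+\mu_{H,1}(v)=\mu_H+\mathbb E[\varphi_H\mid v].\tag{7}$$

**The decoder.** Let $z_H(v)$ maximize $\mu_{H,o}(v)$ over $o$, and define

$$\mathrm{err}_H=\mathbb E_v\min_o\mu_{H,o}(v),\qquad \mathrm{wt}_H=\big(\eta\mu_H/3-\mathrm{err}_H-s^{-1/2}\big)_+,$$

$$p_F(a)=\frac1t\sum_{i<t}\Sigma_i\,\mathrm{wt}_H\,\mathbf 1[\mathrm{Dec}\,z_H=a].$$

Suppose that $F$ is $b$-valid and $z_H$ violates a fraction $x$ of the equations for $b$. On a violated equation, $F$ differs from $z_H$ in some position. By (7), $\mathrm{err}_H\ge(x\mu_H-s^{-1/2})/3$. Hence $\mathrm{wt}_H>0$ implies $x<\eta$, and Lemma 5 applies to $z_H$. In particular, $p_F$ is supported on $\{a:\mathrm{cor}(a,b)\ge1/2\}$.

**Part 1.** Put $\Delta_H=\mathbb E_v\sum_o|\mu_{H,o}(v)-\mu'_{H,o}(v)|$. Then $\Sigma_i\Delta_H\le2\Pr[F\ne F']$ and $|\mathrm{wt}_H-\mathrm{wt}'_H|\le2\Delta_H$.

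Suppose that $\mathrm{wt}_H>0$ and the two decodings differ. By Lemma 5, the set $B=\{v:z_H(v)\ne z'_H(v)\}$ has $\pi(B)>\eta$. On $B$ we have $\sum_o|\mu_{H,o}-\mu'_{H,o}|\ge|\mu_{H,0}-\mu_{H,1}|$. So (7) gives

$$\Delta_H\ge\eta\mu_H-s^{-1/2}-2\,\mathrm{err}_H\ge\mathrm{wt}_H.$$

In all cases, $H$ therefore contributes at most $4\Delta_H$ to the distance. This proves Part 1.

**Part 2.** Put $c_i=\Sigma_i\mu_H^2\ge2^{-t}$. Since $c_0=1$ and $c_t=\mathrm{col}(F)\ge\gamma_0$, some $i<t$ has $c_{i+1}\ge\gamma_0^{1/t}c_i$. By (7) and $\mathbb E_v\mu_{H,0}\mu_{H,1}\ge\mathrm{err}_H^2$,

$$c_{i+1}\le c_i+1/s-2\Sigma_i\,\mathrm{err}_H^2.$$

Thus $\Sigma_i\,\mathrm{err}_H^2\le(\eta/6)^2c_i$. The triangle inequality now yields

$$(\Sigma_i\,\mathrm{wt}_H^2)^{1/2}\ge\frac\eta6\sqrt{c_i}-\sqrt{2^t/s}\ge\frac\eta{12}2^{-t/2}.$$

As $\mathrm{wt}_H\le1$, the mass of $p_F$ is at least $\beta=\eta^2/(144\,t\,2^t)$. ∎

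### 6.3 Proof of Lemma 7

We use the following gadget of OpenAI (2026, Section 3). For completeness, Section 6.5 proves the form needed here.

**Lemma 10.** *For every $p\in(0,1)$ there is $r$ such that, for arbitrarily large $\ell$, there are binary spaces $K\subseteq V$ with $\dim K=\ell$, a map $C:V\to K$ and a law $\nu$ on $V$ satisfying:*

- *$C(v+\kappa)=C(v)+\kappa$ for $\kappa\in K$;*
- *$\Pr_{v,\,\xi\sim\nu}[C(v+\xi)\ne C(v)]\le p$;*
- *$\Pr_{\xi\sim\nu}[S\xi=0]\le7/8$ for every linear map $S$ on $V$ with $\operatorname{rank}(S|_K)\ge r$.*

Choose $R$ with $(7/8)^{2R}L\le\zeta/2$, and take $r$ for $p=\varepsilon/R$. Choose $\varrho>0$ with $(2^{C_0r^2}\varrho)^{1/4}L\le\zeta/8$, and then $\ell$ with $L2^{r-\ell}\le\varrho/2$. Part 1 is a union bound over the $R$ steps of the noise.

For Part 2, identify $X$ with the hyperplane $x_0=1$ in $Y=\mathbb F_2\times X$, and tables with $\mathrm{Hom}(Y,V)$. The character $\chi_S$ has $T$-eigenvalue $\Pr[S\xi=0]^R$. Let $\Pi$ project onto the characters with $\operatorname{rank}(S|_K)\le r$. Since $A$ has density at most $L/|K|$,

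$$\|\Pi1_A\|_2^2\ge\zeta/(2|K|).$$

For $K'\subseteq K$ of codimension at most $r$, call a coset of $\mathrm{Hom}(Y,K')$ *rich* if it contains a coset $P_1+\mathrm{Hom}(Y/Z,K')$, with $\dim Z\le r$, on which $A$ has density above $\varrho$. Remove all rich cosets from $A$ to obtain $A'$.

On each coset of $\mathrm{Hom}(Y,K)$, the operator $\Pi$ acts as $f\mapsto f^{\le r}$, and $1_{A'}$ meets the hypothesis of Fact C. By (1), $\|\Pi1_{A'}\|_2^2\le\zeta/(8|K|)$. The triangle inequality shows that $A\setminus A'$ has density at least $\zeta/(8|K|)$. So for a single $K'$, the rich cosets have total density at least $2^{-\ell^2}\zeta/(8|K|)$.

Fix one such coset $\Gamma$, with witnesses $P_1,Z$, and put $g(M)=1_A(P_1+M)$ on $\mathrm{Hom}(Y,K')$. The sum of $\hat g(S)$ over $\operatorname{im}S\subseteq Z$ is the mean of $g$ on $\mathrm{Hom}(Y/Z,K')$, which exceeds $\varrho$. The part of this sum with $x_0\circ S=0$ is the mean of $g$ on $\mathrm{Hom}(Y/Z,K')+K'x_0$. That space is a union of cosets of the constants $K'$, so this mean is at most $L/|K'|\le\varrho/2$.

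Hence some $S$ with $x_0\circ S\ne0$ has $|\hat g(S)|\ge\varrho2^{-\ell r-1}$. Choose $\kappa\in K'$ with $x=S\kappa\in X$. Since $\chi_S(\kappa l)=(-1)^{l(x)}$,

$$\mathbb E_{P\in\Gamma}\big|\mathbb E_l\,1_A(P+\kappa l)(-1)^{l(x)}\big|\ge|\hat g(S)|.$$

Averaging over $\kappa$ and the cosets proves Part 2 with $\theta=\zeta\varrho\,2^{-\ell^2-\ell r-2\ell-4}$. ∎

### 6.4 Proof of Lemma 9

We randomize the variable folding of Raghavendra and Steurer (2009). Let $G$ have $d$ rows of independent $N(0,1/d)$ entries. Round each coordinate of $Gu_0$ and $Gu_{i,a}$ by $x\mapsto\xi\lfloor x/\xi+\sigma\rfloor$, with one random $\sigma\in[0,1]$, and clip it to $[-1,1]$. The *cell* of variable $i$ consists of its $q+1$ rounded vectors and an independent tag in $[d]$. The set of cells is finite and independent of $n$.

Call a constraint *faithful* if its cells are distinct and all inner products among its vectors and $u_0$ are preserved within $\eta$. For large $d$ and small $\xi$, each constraint is faithful with probability at least $1-\eta$.

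The image of a random constraint, conditioned on faithfulness, is an instance on the cells. Use the rounded vectors and the original local distributions, averaged over preimages. These satisfy the SDP equations within $\eta$ on each of the disjoint parts with a common rounded $Gu_0$. By Fact D, this instance has SDP value at least $v-o_\eta(1)$. So, for small $\eta$, some map $\phi$ from cells to $[q]$ satisfies

$$\mathbb E\,\mathrm{val}_W(\phi\circ\mathrm{cell})-\alpha_\Lambda v\ge-\varepsilon.$$

View the left side as a vector indexed by $\phi$. As the instance and solution vary, these vectors form a convex set, by taking weighted disjoint unions. The minimax theorem gives one distribution of $\phi$ that works for all of them. It has constant size and is built into the rounding.

The random grid separates numbers $x,x'$ with probability at most $|x-x'|/\xi$. A union bound over coordinates, together with $u_0=\sum_au_{i,a}$, gives the stability bound. ∎

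### 6.5 Proof of Lemma 10

The construction and argument follow OpenAI (2026). Let $\mathbb F=\mathbb F_{2^d}$ with $d$ large, $K=\mathbb F^3$, and $\Theta(x)=(x_2x_3,x_1x_3,x_1x_2)$. There are $1/\vartheta=|\mathbb F|^2+|\mathbb F|+1$ lines $A$ through the origin of $K$. For each of them,

$$U_A=\{(a,\Theta(a)+y'):a\in A,\ y'\in A^\perp\}$$

is a binary subspace of $K^2$ of size $|K|$. These subspaces span $K^2$. Let $\mathcal J$ be the set of all binary isomorphisms $J:K\to U_A$, over all $A$.

**Construction.** Start from $V_0=K$, $C_0=\mathrm{id}$ and uniform $\nu_0$. Let $V_{i+1}$ be $V_i^{\mathcal J}$ modulo the kernel of the map $K^{\mathcal J}\to K^2$, $(\kappa_J)\mapsto\sum_JJ\kappa_J$. It contains $K^2$, and we identify $K$ with $0\times K$. Put

$$C_{i+1}(v)=y+\Theta(x),\qquad\text{where }(x,y)=\sum_JJ\,C_i(v_J).$$

This map is well defined and commutes with shifts by $K$. The law $\nu_{i+1}$ places a sample of $\nu_i$ in a random component.

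**The map rarely changes.** Adding $(a,\Theta(a)+y')\in U_A$ to $(x,y)$ changes the output by $y'+x\times a$, where the cross product $x\times a$ lies in $A^\perp$. For every $x$, this change vanishes for exactly a $\vartheta$ fraction of the nonzero elements of $U_A$.

If the output of the chosen component changes, the increment is a uniform nonzero element of $U_A$. The point $(x,y)$ is independent of it, because the other components already make $(x,y)$ uniform. So each level multiplies the probability of change by $1-\vartheta$. We take $\lceil\ln(1/p)/\vartheta\rceil$ levels.

**Linear maps detect the noise.** Start with $r$ linear functionals that factor through $S$ and are independent on $K$. Follow their span down the random path of components. At each level, pass to a subspace that restricts injectively to $K$ with the same image, and call its dimension the *rank*. On $K^2$ this subspace has the form

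$$\{(x,y)\mapsto\mathrm{Tr}(g(z)\cdot x+z\cdot y):z\in Z\},$$

with $Z\subseteq K$ a binary subspace and $g$ binary linear. The next rank is the dimension of its restriction to $U_A$. Using $\mathrm{Tr}(c)=\mathrm{Tr}(c^2)$, the functional of $z\ne0$ vanishes on $U_A$ exactly when $A=\mathbb Fz$ and

$$(g(z)\cdot z)^2=z_1z_2z_3.\tag{8}$$

Call $Z$ of dimension $j$ *generic* if its nonzero elements lie on distinct lines and, for every $g$, at most $3j$ of them satisfy (8). For generic $Z$, the rank drops with probability at most $3j\vartheta$, and only by one. For any $Z$, it drops with probability at most $2^r\vartheta$.

After the first step, $Z$ is uniform given its dimension, because $J$ is random. We show below that it is then generic with probability $1-O_r(2^{-d})$. Let $H_j$ be the $j$-th harmonic number. For large $d$, the expected loss of $H_{\rm rank}$ is thus at most $1$ in the first step and at most $4\vartheta$ in each later step.

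Choose $r$ with $H_r\ge8\ln(1/p)+2$. With probability at least $1/2$, the rank is still positive at level $0$. There the uniform noise is detected with probability at least $1/2$. Hence $\Pr[S\xi=0]\le3/4$.

**Most subspaces are generic.** Write $z(u)=Yu$ for $u\in\mathbb F_2^j$ and a random $Y\in\mathbb F^{3\times j}$. The vectors $z(u)$, $u\ne0$, are uniform and pairwise independent. So they are nonzero and lie on distinct lines with probability $1-O_r(2^{-d})$.

Equation (8) for $z(u)$ is linear in the $3j$ unknowns $g_c(Ye_i)^2$, with coefficient vector $R_u=(u_iz_c(u)^2)_{c,i}$. Treat the entries of $Y$ as indeterminates, so that $R_u$ has entries in $\Bbbk=\mathbb F_2(Y_{c,i}^2)$. Fix $3j+1$ nonzero vectors $u$, and let $\mathcal D\ne0$ be the space of $\Bbbk$-linear relations $\sum_un_uR_u=0$ among them.

Suppose that every relation also satisfies $\sum_un_uz_1(u)z_2(u)z_3(u)=0$. The monomials $Y_{1,i}Y_{2,i'}Y_{3,i''}$ are independent over $\Bbbk$, so $\sum_un_uu_iu_{i'}u_{i''}=0$ for all indices. Since $z_c(u)^2=\sum_{i'}u_{i'}Y_{c,i'}^2$, it follows that $(n_uu_{i''})_u\in\mathcal D$. Thus $\mathcal D$ is closed under multiplication by every Boolean function of $u$. This forces some $R_u=0$, a contradiction.

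So some relation, after clearing denominators, makes $\sum_un_uz_1(u)z_2(u)z_3(u)$ a nonzero polynomial of degree $O_r(1)$. Wherever it does not vanish, (8) cannot hold for all $3j+1$ vectors. The Schwartz–Zippel lemma and a union bound complete the proof. ∎
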